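# A Short Proof of the Coverage Rates for IDEAL Inference on Conditional Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Theorem 3 of Kaplan (2012) gives bandwidth and coverage error rates for conditional quantile confidence intervals built from interpolated order statistics of a local sample. We prove these rates by an elementary argument, for nonrandom bandwidths and under that paper's assumptions, with smoothness constants understood to be uniform. Given the number of observations below the true quantile, coverage depends only on a comparison of two independent gaps. This yields one expansion from which all the rates follow, with no logarithmic loss. When the bias has its nominal order, the expansion also shows that the uncalibrated bandwidth rates are optimal (except for one-sided 50% intervals).

The theorem's refinements need three corrections, and we show that each is necessary. The calibration term must be halved. Away from the median, the calibrated two-sided interval needs slightly unequal tails. The bandwidth that cancels the leading error, defined when the bias has a nonzero leading coefficient, needs a different constant. With these corrections, all the stated rates hold.

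## 1 Introduction

A simple confidence interval for a conditional quantile keeps the observations whose covariates lie near the point of interest and uses two of their order statistics as endpoints. Interpolating between adjacent order statistics, as in Hutson (1999), removes most of the error caused by the discreteness of ranks. Kaplan (2012, Thm. 3) finds that with $d$ covariates and bias of order $h^b$ in the bandwidth $h$, the two-sided coverage error is $O(n^{-b/(b+d)})$ at the best bandwidth rate. This paper gives a short proof of that theorem.

Our strategy is to count the local observations below the target $\xi$. An endpoint interpolated between ranks $k$ and $k+1$ lies on a known side of $\xi$ unless the count equals $k$. In that case the distances from $\xi$ to its two neighbors are independent, and their hazard rates determine the side. Since this case has probability of order $N^{-1/2}$ in a local sample of size $N$, treating the hazard rates as constant is already accurate to $O(N^{-3/2})$. The argument does not need $\xi$ to be the $p$-quantile of the local distribution, so it handles interpolation and smoothing bias together.

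Three details of the original refinements are false as printed: the calibration constant, the calibrated two-sided rate for equal tails with $p\ne1/2$, and the constant in the precise bandwidth. Theorem 6 gives the original rates with these details corrected, and §4.3 disproves the printed versions. The two basic rates are proved for the original intervals without change.

The closest earlier proof is that of Goldman and Kaplan (2017, Thm. 6), the published version of the result, which already treats $p\neq1/2$ separately. It rests on a distributional approximation for linear combinations of fractional order statistics and on approximations of Dirichlet densities and their derivatives (their Theorem 2 and Lemma 7), with remainder $O(N^{-3/2}\log^3N)$. That theory also covers several quantiles at once, which ours does not. For related unconditional intervals, Beran and Hall (1993) expand the Rényi representation, and Ho and Lee (2005) obtain $O(N^{-3/2})$ error by calibration. Bugni et al. (2026) transfer the coverage of uninterpolated intervals to nearest-neighbor samples through total variation bounds, which do not give the rates considered here.

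Several ingredients are borrowed. Comparing an interpolated endpoint with an ideal beta-distributed one is the plan of Goldman and Kaplan. The representation of the ideal endpoint as a random interpolation is due to Jones (2002). Interpolating between sign-test endpoints goes back to Hettmansperger and Sheather (1986) and Nyblom (1992), whose weights correspond to the constant-hazard ratio in Appendix A. The simplification here is to bound the error of that ratio uniformly in the weight, so that one short lemma applies to both the actual and the ideal endpoint.

Section 2 derives the expansion for a fixed sample size. Section 3 gives the conditional setup and the bias, and Section 4 deduces the theorem. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $z_a=\Phi^{-1}(a)$, and $\asymp$ for equality of order. The acronyms CI, CP and CPE stand for confidence interval, coverage probability and coverage probability error, with $\mathrm{CPE}=\mathrm{CP}-(1-\alpha)$. Lemmas 1, 2, 4 and 5 are proved in the appendices. Only textbook results are used without proof.

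## 2 Fractional order statistic theory

Fix $p\in(0,1)$. Let $Y_{N:1}\le\dots\le Y_{N:N}$ be the order statistics of $N$ iid draws from a continuous distribution function $F$, and put
$$M=N+1,\qquad \sigma=\sqrt{Mp(1-p)}.$$
For $0<r<M$, let $B_r\sim\beta(r,M-r)$. The probability $P(B_r\le p)$ decreases continuously and strictly from 1 to 0 as $r$ increases. So for each level $a\in(0,1)$ there is a unique rank $r=r_N(a)$ with $P(B_r\le p)=a$. Hutson's endpoint is
$$L(a)=(1-\epsilon)Y_{N:k}+\epsilon Y_{N:k+1},\qquad k=\lfloor r\rfloor,\quad \epsilon=r-k.$$
Write $e(r)=\epsilon(1-\epsilon)$. This function of $r$ is 1-Lipschitz and takes values in $[0,1/4]$.

Let $\xi$ be any point near which $F$ has a density $f$ satisfying, for some $\eta>0$,
$$\eta\le f(y)\le1/\eta\quad\text{and}\quad|f(y)-f(\xi)|\le|y-\xi|/\eta\qquad\text{for }|y-\xi|\le\eta.\tag{1}$$
Define
$$q=F(\xi),\qquad t=M(q-p)/\sigma,\qquad S=\#\{i:Y_i\le\xi\}\sim\mathrm{Bin}(N,q).$$
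Remainders in this section are for $N\to\infty$. They are uniform over $F$ and $\xi$ satisfying (1) with a given $\eta$, and over $a$ in compact subsets of $(0,1)$.

**Lemma 1.** *Assume (1), and let $k$ be an integer with $\theta\equiv(k-Nq)/[Nq(1-q)]=O(N^{-1/2})$. Uniformly in $c\in[0,1]$,*
$$P\big((1-c)Y_{N:k}+cY_{N:k+1}\le\xi\big)=P(S>k)+P(S=k)\big\{1-c-c(1-c)\theta+O(N^{-1})\big\}.$$

The second lemma concerns only the beta distribution and follows from Stirling's formula. Its first assertion also appears as Lemma 3 of Goldman and Kaplan (2017).

**Lemma 2.** *Let $r=r_N(a)$ and $z=z_a$. Then*
$$r=Mp-z\sigma+(1-2p)(z^2+2)/6+O(\sigma^{-1}),\tag{2}$$
*and for $|t|\le1$,*
$$P(B_r\le q)=a+\phi(z)t+\frac{z\phi(z)}2\Big\{\frac{(2p-1)t}{3\sigma}-t^2\Big\}+O(\sigma^{-3}+|t|^3).\tag{3}$$

To connect the lemmas, let $U_{N:k}$ denote uniform order statistics, and let $W\sim\beta(\epsilon,1-\epsilon)$ be independent of them, with $W=0$ if $\epsilon=0$. Then (Jones, 2002)
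$$B_r\overset{d}{=}(1-W)U_{N:k}+WU_{N:k+1}.$$
Indeed, write the $M$ uniform spacings as independent exponentials divided by their sum. Split the $(k+1)$th exponential into independent gamma variables of shapes $\epsilon$ and $1-\epsilon$. The first piece's share is $W$, which is independent of the spacings. The right side is then a gamma variable of shape $r$ divided by its sum with an independent one of shape $M-r$.

Suppose $|t|\le1$. By (2),
$$k-Nq=-(z+t)\sigma+O(1),\tag{4}$$
so Lemma 1 applies. Use it once for $F$ at $\xi$ with $c=\epsilon$, and once for the uniform distribution at $q$ with $c=W$. The count $S$ has the same law both times, while $EW=\epsilon$ and $E[W(1-W)]=e(r)/2$. Subtracting gives
$$P(L(a)\le\xi)-P(B_r\le q)=-P(S=k)\big\{\theta\,e(r)/2+O(N^{-1})\big\}.$$
By (4) and the de Moivre–Laplace local limit theorem,
$$\theta=-z/\sigma+O(\sigma^{-2}+|t|/\sigma),\qquad P(S=k)=\phi(z)/\sigma+O(\sigma^{-2}+|t|/\sigma).$$
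The difference is therefore $z\phi(z)e(r)/(2\sigma^2)+O(\sigma^{-3}+|t|^3)$, which can be added to (3).

For unrestricted $t$, the probability $P(L(a)\le\xi)$ lies between $P(S>k)$ and $P(S\ge k)$. If $q\to p$, both are $\Phi(z+t)+o(1)$, by (4) and the Berry–Esseen theorem. This proves the expansion on which the rest of the paper depends.

**Lemma 3.** *Assume (1), and let $r=r_N(a)$ and $z=z_a$. For $|t|\le1$,*
$$P(L(a)\le\xi)=a+\phi(z)t+\frac{z\phi(z)}2\Big\{\frac{e(r)}{\sigma^2}+\frac{(2p-1)t}{3\sigma}-t^2\Big\}+O(\sigma^{-3}+|t|^3).\tag{5}$$
*If $q\to p$, then $P(L(a)\le\xi)=\Phi(z+t)+o(1)$ uniformly in $t$.*

Calibration replaces the level $a$ by
$$a-\chi\,z_a\phi(z_a)\,e(r_N(a))/\sigma^2\tag{6}$$
for a constant $\chi$. This moves $z$ by $O(\sigma^{-2})$. By (2), it moves $r$, and hence $e(r)$, by $O(\sigma^{-1})$. Thus (5) holds for the new endpoint with $e(r)$ replaced by $(1-2\chi)e(r)$. The uncalibrated endpoint has $\chi=0$, and by *calibrated* we mean $\chi=1/2$.

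## 3 Setup

Let $Q(u;x)$, $F(y;x)$ and $f(y;x)$ be the conditional quantile function, distribution function and density of $Y$ given $X=x\in\mathbb R^d$. The target is $\xi=Q(p;0)$. Both $p$ and $\alpha$ are fixed in $(0,1)$. As in the original derivation, the bandwidth $h=h_n$ is nonrandom.

**Definition 1** (local sample). For any norm on $\mathbb R^d$, let $C_h=\{x:\|x\|\le h\}$. The local sample consists of the $N$ values $Y_i$ with $X_i\in C_h$. Put
$$m=EN=nP(X\in C_h),\qquad F_h(y)=P(Y\le y\mid X\in C_h),\qquad\delta=F_h(\xi)-p.$$

**Definition 2** (local smoothness). A function has local smoothness $s=k+\gamma$ at a point, with integer $k\ge0$ and $\gamma\in(0,1]$, if two conditions hold in a neighborhood of that point. It is $k$ times continuously differentiable. Its $k$th derivatives differ from their values at the point by at most a constant times the distance to the power $\gamma$.

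**Definition 3** (intervals). With $L$ computed from the local sample, the lower one-sided, upper one-sided and two-sided CIs are
$$(-\infty,L(\alpha)),\qquad(L(1-\alpha),\infty),\qquad(L(1-\alpha/2),L(\alpha/2)).$$
Calibrated CIs apply (6) to each level. The *tilted* calibrated two-sided CI first adds
$$\tau=(2p-1)\phi(z_{1-\alpha/2})/(6\sigma)$$
to both levels. When $N$ is too small for these formulas to be defined, the CI is arbitrary.

The tilt is zero at the median and involves no unknown quantity. Kaplan (2012, §4.2) suggests unequal tails of this kind as a way to simplify the bandwidth formula.

The assumptions are those of Kaplan (2012). In each of A3 and A6, one constant and one neighborhood serve for the whole family of functions.

**Assumption A1.** The pairs $(X_i,Y_i)$, $i\le n$, are iid, and $X_i$ and $Y_i$ are continuously distributed.

**Assumption A2.** The density $f_X$ has $f_X(0)>0$ and local smoothness $s_X=k_X+\gamma_X>0$ at 0.

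**Assumption A3.** For $u$ near $p$, the functions $Q(u;\cdot)$ have local smoothness $s_Q=k_Q+\gamma_Q>0$ at 0.

**Assumption A4.** $h\to0$ and $nh^d/(\log n)^2\to\infty$.

**Assumption A5.** $f(\xi;0)>0$.

**Assumption A6.** For $x$ near 0, the functions $f(\cdot;x)$ have local smoothness $s_Y>2$ at $\xi$.

Under these assumptions $m\sim\mathrm{Vol}(C_1)f_X(0)nh^d\to\infty$. The bias enters only through the probability $\delta$.

**Lemma 4.** *Let A1–A6 hold and put $b=\min\{s_Q,s_X+1,2\}$. For all small $h$, $F_h$ satisfies (1) with a fixed $\eta$, and $\delta=O(h^b)$.*

## 4 Optimal bandwidth and CPE

### 4.1 Optimal rate of bandwidth and CPE

Given $N$, the local sample is iid from $F_h$. Lemma 3 therefore applies with $q-p=\delta$, and
$$\frac1{\sigma^2}=\frac1{Mp(1-p)},\qquad\frac t\sigma=\frac\delta{p(1-p)},\qquad t^2=\frac{M\delta^2}{p(1-p)}.$$
An endpoint equals $\xi$ with probability zero. Since $N$ is binomial, $E|M/m-1|=O(m^{-1/2})$, and $m/2\le N\le2m$ outside an event whose probability is exponentially small in $m$. When $m\delta^2\to0$, we may thus average (5) over $N$. Replacing $M$ by $m$ in a term costs $O(m^{-1/2})$ times the order of that term.

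Let $\bar e$ denote $E\,e(r_N(a))$ for the level $a$ of a one-sided CI, or the average of the two such values for a two-sided CI. The upper bounds need only $\bar e\le1/4$. The next lemma is used for the statements that involve exact orders or constants.

**Lemma 5.** *Assume A1, A2 and A4. Let $J$ be the denominator of $p$ in lowest terms, with $J=\infty$ for irrational $p$. Then $\limsup|\bar e-1/6|\le1/(6J^2)$. In particular, $\liminf\bar e\ge1/8$.*

#### One-sided inference

Let $z=z_{1-\alpha}$ and suppose $m\delta^2\to0$. Averaging (5) gives
$$\mathrm{CPE}=\mp\frac{\phi(z)\sqrt m\,\delta}{\sqrt{p(1-p)}}+\frac{(1-2\chi)z\phi(z)\,\bar e}{2p(1-p)\,m}+O\big(m^{-3/2}+|\delta|+m\delta^2\big),\tag{7}$$
with the minus sign for the lower CI. By Lemma 4, the CPE is $O(m^{-1}+\sqrt m\,h^b)$ without calibration and $O(m^{-3/2}+\sqrt m\,h^b)$ with it.

#### Two-sided inference

Let $z=z_{1-\alpha/2}$ and again suppose $m\delta^2\to0$. The conditional CP is (5) at $a=1-\alpha/2$ minus (5) at $a=\alpha/2$. The terms $\phi(z)t$ cancel, and averaging gives
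$$\mathrm{CPE}=\frac{z\phi(z)}{p(1-p)}\Big\{\frac{(1-2\chi)\bar e}m+\frac{2p-1}3\,\delta-m\delta^2\Big\}+O\big(m^{-3/2}+m^{3/2}|\delta|^3\big).\tag{8}$$
Since $2|\delta|\le m^{-1}+m\delta^2$, this is $O(m^{-1}+mh^{2b})$.

Now tilt the levels. Because $d\phi(z_a)/da=-z_a$, the two terms $\phi(z_a)t$ leave the difference
$$-2z\tau t+O(\tau^2|t|)=-z\phi(z)\frac{(2p-1)t}{3\sigma}+O(\sigma^{-2}|t|).$$
This removes the middle term of (8). The other changes in (5) are absorbed by its remainder. Hence the tilted calibrated CI has CPE $O(m^{-3/2}+mh^{2b})$.

#### Optimality

Consider uncalibrated CIs, with $\alpha\ne1/2$ in the one-sided case. Suppose $|\delta|\asymp h^b$; the original derivation likewise sets aside degenerate bias. Let $h^*$ equate the two terms of the relevant bound, so that $h^*=n^{-3/(2b+3d)}$ for one-sided CIs and $h^*=n^{-1/(b+d)}$ for two-sided CIs. In the respective cases,
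$$m^{3/2}|\delta|\asymp(h/h^*)^{b+3d/2},\qquad m|\delta|\asymp(h/h^*)^{b+d}.$$
If $h\asymp h^*$ fails, then one of the following holds along a subsequence.

- $h/h^*\to0$. By Lemma 5, the term in $\bar e$ dominates (7) or (8), so $|\mathrm{CPE}|\asymp m^{-1}$.
- $h/h^*\to\infty$ and $m\delta^2\to0$. Then $|\mathrm{CPE}|\asymp\sqrt m\,h^b$ in (7), and $|\mathrm{CPE}|\asymp mh^{2b}$ in (8).
- $m\delta^2$ is bounded away from zero. Then so is $|t|$ for $N\ge m/2$, and $t$ has the sign of $\delta$. By the last part of Lemma 3, the conditional CP is $\Phi(z\mp t)+o(1)$ or $\Phi(t+z)-\Phi(t-z)+o(1)$. The first expression is strictly monotone in $t$, the second is strictly decreasing in $|t|$, and both equal $1-\alpha$ at $t=0$. So $|\mathrm{CPE}|$ is bounded away from zero.

In each case $|\mathrm{CPE}|$ is of strictly larger order than the bound at $h^*$.

### 4.2 Precise bandwidth

Suppose that
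$$\delta=(D+o(1))h^b\quad\text{with }D\ne0.\tag{9}$$
This covers the setting of Kaplan (2012, §4.2). There $d=1$, $C_h=[-h,h]$, $k_Q\ge2$ and $k_X\ge1$, so $b=2$. The bandwidth formula there presupposes the first two derivatives $F_x$ and $F_{xx}$ of $F(\xi;\cdot)$ at 0. Expanding $\{F(\xi;x)-p\}f_X(x)$ to second order and integrating gives
$$D=\frac{f_X(0)F_{xx}+2f_X'(0)F_x}{6f_X(0)},$$
and that formula is defined only if $D\ne0$.

Put $K=\mathrm{Vol}(C_1)f_X(0)D$ and $y=Knh^{b+d}$, so that $m\delta\sim y$. For $h\asymp n^{-1/(b+d)}$ and $\chi=0$, equation (8) becomes
$$\mathrm{CPE}=\frac{z\phi(z)}{p(1-p)\,m}\Big\{\bar e+\frac{2p-1}3\,y-y^2+o(1)\Big\}.\tag{10}$$
The quadratic vanishes when
$$h=\left(\frac{(2p-1)\operatorname{sgn}(D)+\sqrt{(2p-1)^2+36\bar e}}{6|K|\,n}\right)^{1/(b+d)}.\tag{11}$$

Here $\bar e$ depends continuously on $h$, being a polynomial in $P(X\in C_h)$. Take $h=cn^{-1/(b+d)}$ with $n$ large. The quadratic is positive for a small fixed $c$ by Lemma 5, and negative for a large fixed $c$ because $\bar e\le1/4$. So (11) has a solution of this order. For irrational $p$, Lemma 5 allows $36\bar e$ to be replaced by 6.

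Substituting $m\asymp nh^d$ in the bounds of §4.1 now completes the proof of the theorem. Every bandwidth displayed in it satisfies $mh^{2b}\to0$, as (7) and (8) require.

**Theorem 6.** *Let A1–A6 hold, with $h$ nonrandom and $b=\min\{s_Q,s_X+1,2\}$.*

*(i) For $h\asymp n^{-3/(2b+3d)}$, the one-sided CIs have CPE $O(n^{-2b/(2b+3d)})$.*

*(ii) For $h\asymp n^{-1/(b+d)}$, the two-sided CI has CPE $O(n^{-b/(b+d)})$.*

*(iii) Suppose $|\delta|\asymp h^b$, and $\alpha\ne1/2$ in the one-sided case. Then these bandwidth rates are optimal: any bandwidth sequence attaining the bound in (i) or (ii) has the rate given there.*

*(iv) Under (9), equation (11) has a solution $h\asymp n^{-1/(b+d)}$ for large $n$, and any such solution gives two-sided CPE $o(n^{-b/(b+d)})$. If $k_Q\ge2$ and $k_X\ge1$, this is $o(n^{-2/(2+d)})$.*

*(v) Let $0\le\rho<1/2$ and calibrate with $\chi=1/2$. The one-sided CIs have*
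$$\mathrm{CPE}=O\big(n^{-(3b-2b\rho)/(2b+4d-2d\rho)}\big)\quad\text{for }h\asymp n^{-(2-\rho)/(b+2d-d\rho)}.$$
*The two-sided CI, tilted if $p\ne1/2$, has*
$$\mathrm{CPE}=O\big(n^{-(6b-4b\rho)/(4b+5d-2d\rho)}\big)\quad\text{for }h\asymp n^{-(5-2\rho)/(4b+5d-2d\rho)}.$$

*Remark.* Both bounds in (v) equal $O(m^{-3/2+\rho})$. The bandwidths equate this order with the bias term, which is the sense in which Kaplan (2012) calls them optimal. We claim no lower bound for calibrated CIs. The original statement requires $\rho>0$, whereas $\rho=0$ is allowed here.

### 4.3 Discussion: why the corrections are needed

A single example serves for all three corrections. Let $X\sim\mathrm{Unif}[-1,1]$ and $Y=(X^2+Z)/5$, with $Z$ an independent standard normal variable. The distributional assumptions hold with $b=2$. Since $F(\xi;x)=\Phi(z_p-x^2)$, condition (9) holds with $D=-\phi(z_p)/3$. Take $\alpha<1/2$ and $0<\rho<1/2$.

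**The calibration constant.** The one-sided interpolation term in Kaplan (2012, Lemma 1) and Goldman and Kaplan (2017, Thm. 4) is twice the one in (5). Accordingly, the calibration written out in the latter paper's equations (7), (8) and (10) has $\chi=1$, up to an $O(N^{-2})$ change of level. By our (7), (8) and Lemma 5, this reverses the sign of the interpolation error and leaves its size unchanged. At the bandwidths in (v), the CPE then has exact order $m^{-1}$, which exceeds $m^{-3/2+\rho}$.

An exact identity gives an independent check on the factor $1/2$. For uniform data, $L(a)$ and $B_r$ have the same mean $u=r/M$, and
$$\operatorname{Var}L(a)=\Big\{1-\frac{e(r)}{Mu(1-u)}\Big\}\operatorname{Var}B_r.$$
Reducing a normal variance by a small fraction $v$ changes $\Phi(z)$ by about $z\phi(z)v/2$, in agreement with (5).

**Equal tails away from the median.** Let $p\ne1/2$ and $\chi=1/2$, with no tilt. At the two-sided bandwidth in (v), the middle term of (8) dominates. Its order is $h^b\asymp m^{-5/4+\rho/2}$, which again exceeds $m^{-3/2+\rho}$.

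If equal tails are required, (8) gives CPE $O(m^{-3/2}+h^b+mh^{2b})$ under A1–A6. This is $O(n^{-3b/(2b+3d)})$ at $h\asymp n^{-3/(2b+3d)}$. At $h\asymp n^{-3/(b+3d)}$ it is $O(n^{-3b/(2b+6d)})$, which is the bound of Goldman and Kaplan (2017, Thm. 6) for $p\neq1/2$ without its logarithms.

**The bandwidth constant.** With population values inserted, the median bandwidth printed in Kaplan (2012, §4.2) gives $y^2=f(\xi;0)/3$. In the example this is $5\phi(0)/3>1/4\ge\bar e$. By (10), the CPE has exact order $n^{-2/3}$, so it is not $o(n^{-2/3})$. Equation (11) performs the cancellation that the printed formula was designed to achieve.

## 5 Conclusion

Conditioning on the number of observations below the target reduces the analysis of an interpolated endpoint to a comparison of two hazard rates. Combined with Stirling's formula and a bound on the bias, this gives the coverage rates of the conditional IDEAL method. It also identifies the constants needed for calibration and for the precise bandwidth. The effect of estimating the bandwidth from the data is not analyzed here.

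## A Lemma 1 proof

The event holds if $S>k$ and fails if $S<k$, so condition on $S=k$. The cases $c=0$ and $c=1$ are immediate. For $0<c<1$, the event is $G_+\le G_-$, where
$$G_-=(\xi-Y_{N:k})/c,\qquad G_+=(Y_{N:k+1}-\xi)/(1-c).$$
The observations on the two sides of $\xi$ form independent samples of sizes $k$ and $N-k$ from the two truncations of $F$. Hence $G_-$ and $G_+$ are independent, with respective hazard rates
$$\lambda(y)=\frac{ck\,f(\xi-cy)}{F(\xi-cy)},\qquad\mu(y)=\frac{(1-c)(N-k)\,f(\xi+(1-c)y)}{1-F(\xi+(1-c)y)}$$
for $0\le y\le\eta/2$. On this range, (1) bounds both denominators below by $\eta^2/2$. It also gives, uniformly in $c$,
$$\lambda(y)=\lambda(0)\{1+O(y)\},\qquad\mu(y)=\mu(0)\{1+O(y)\},\qquad\lambda(y)+\mu(y)\ge c_0N,$$
for a constant $c_0>0$.

Let $T=\min(G_-,G_+)$. Given $T=y\le\eta/2$, the probability that $G_+\le G_-$ is
$$w(y)=\frac{\mu(y)}{\lambda(y)+\mu(y)}=w(0)+O(y).$$
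For $T>\eta/2$, the conditional probability differs from $w(0)$ by at most 1. Therefore $P(G_+\le G_-)-w(0)$ is bounded in absolute value by a constant times
$$E\min(T,\eta/2)\le\int_0^\infty e^{-c_0Ny}\,dy=O(N^{-1}).$$
Finally, $k/(Nq)=1+(1-q)\theta$ and $(N-k)/[N(1-q)]=1-q\theta$, so
$$w(0)=\frac{(1-c)(1-q\theta)}{1+(c-q)\theta}=1-c-c(1-c)\theta+O(N^{-1}).\qquad\blacksquare$$

## B Lemma 2 proof

Put $u=r/M$, $\omega=\sqrt{u(1-u)/M}$ and $\kappa=(1-2p)/(3\sigma)$. The variable $B_r$ has mean $u$, variance at most $1/(4M)$ and $a$-quantile $p$. Chebyshev's inequality gives $u-p=O(\sigma^{-1})$.

By Stirling's formula, $(B_r-u)/\omega$ has density
$$\psi(v)=\frac{1+O(\sigma^{-2})}{\sqrt{2\pi}}\Big(1+\frac{\omega v}u\Big)^{Mu-1}\Big(1-\frac{\omega v}{1-u}\Big)^{M(1-u)-1}.$$
For $|v|\le\sigma^{1/3}$, the logarithm of the product of the two powers is $-v^2/2+\kappa(v^3-3v)+O(\sigma^{-2}(1+v^4))$. Thus
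$$\psi(v)=\phi(v)\big\{1+\kappa(v^3-3v)+O(\sigma^{-2}(1+v^6))\big\}.\tag{12}$$
The right side integrates to $1+O(\sigma^{-2})$ over this range, so the mass outside the range is $O(\sigma^{-2})$. Integrating up to $v_0=(p-u)/\omega=O(1)$ gives
$$a=\Phi(v_0)-\kappa(v_0^2-1)\phi(v_0)+O(\sigma^{-2}),\qquad\text{so}\qquad v_0=z+\kappa(z^2-1)+O(\sigma^{-2}).$$
In particular $u-p=-z\sigma/M+O(\sigma^{-2})$, and therefore
$$M\omega=\sigma\{1-3\kappa z/2+O(\sigma^{-2})\}.$$
Substituting in $r=Mp-v_0M\omega$ proves (2).

For bounded $y$, (12) and the expansion of $v_0$ give
$$\psi(v_0+y)=\phi(z)\{1-zy-2\kappa z\}+O(\sigma^{-2}+y^2).$$
The difference $P(B_r\le q)-a$ is the integral of this expression from $y=0$ to
$$y=(q-p)/\omega=t\{1+3\kappa z/2+O(\sigma^{-2})\}.$$
It equals $\phi(z)\{t-\kappa zt/2-zt^2/2\}+O(\sigma^{-3}+|t|^3)$, which is (3). $\blacksquare$

## C Lemma 4 proof

**Uniform bounds.** Consider a family of functions with common local smoothness $k+\gamma$ that is bounded in $L^1$ on the common neighborhood. Its derivatives through order $k$ are uniformly bounded. This is because each function is within a fixed $C^k$ distance of its Taylor polynomial, and all norms on polynomials of degree at most $k$ are equivalent.

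The observation applies to the densities $f(\cdot;x)$, so $f$, $f_y$ and $f_{yy}$ are bounded near $(\xi,0)$. It also applies to the functions $Q(u;\cdot)$, which by monotonicity in $u$ lie between two fixed continuous functions.

Fix $u>p$ close to $p$. The average of $f(\cdot;x)$ over $[Q(p;x),Q(u;x)]$ is $(u-p)/[Q(u;x)-Q(p;x)]$. At $x=0$ the interval is short and the average is close to $f(\xi;0)$. By A3, both facts persist for small $x$. Since $f_y$ is bounded, $f\ge f(\xi;0)/2$ near $(\xi,0)$.

The density of $F_h$ is an average of the $f(\cdot;x)$ over $x\in C_h$, so (1) follows. Also $\partial_uQ=1/f(Q;x)$, so $Q$ has three bounded derivatives in $u$ near $(p,0)$.

Now let $\Delta(x)=Q(p;x)-\xi$ and $g(x)=\partial_uQ(p;x)$. Expanding $F(\cdot;x)$ around $Q(p;x)$ gives
$$\delta=E\big[F(\xi;X)-p\mid X\in C_h\big],\qquad F(\xi;x)-p=-\Delta(x)/g(x)+O(\Delta(x)^2).\tag{13}$$

**Case $b\le1$.** Here $b=s_Q$ and $\Delta(x)=O(\|x\|^b)$, so (13) gives the result.

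**Case $1<b\le2$.** Uniformly in $u$ near $p$, the function $Q(u;\cdot)$ is affine up to $O(\|x\|^b)$. Also $f_X(x)=f_X(0)+O(\|x\|^{b-1})$. We show below that
$$g(x)=g(0)+O(\|x\|^{b-1}).\tag{14}$$
By (13), $\{F(\xi;x)-p\}f_X(x)$ is then a linear function of $x$ plus $O(\|x\|^b)$. The linear part integrates to zero over the symmetric set $C_h$, so $\delta=O(h^b)$.

The assumptions do not directly give smoothness of $g$, so we obtain (14) by a classical doubling argument of Marchaud type. The function $R(u)=Q(u;2x)-2Q(u;x)+Q(u;0)$ is $O(\|x\|^b)$ and has a bounded third derivative. A central difference with step $\|x\|^{b/3}$ therefore gives
$$g(2x)-2g(x)+g(0)=R'(p)=O(\|x\|^{2b/3}).$$
Let $H(x)=|g(x)-g(0)|/\|x\|^{b-1}$. Since $b\le2$,
$$H(x)\le2^{b-2}H(2x)+O(\|x\|^{1-b/3})\le H(2x)+O(\|x\|^{1/3}).$$
Double $x$ repeatedly until its norm first exceeds a small fixed radius. There $H$ is bounded, and the accumulated errors form a bounded geometric sum. Hence $H$ is bounded near 0, which is (14). $\blacksquare$

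## D Lemma 5 proof

We use Weyl's exponential-sum method. A similar distinction between rational and irrational $p$ arises when binomial expansions are averaged over the sample size (Elezović, 2026).

Fix $a$ and write $r_N=r_N(a)$. By (2), $r_{N+1}-r_N\to p$ as $N\to\infty$. The binomial law of $N$ is unimodal, so its total variation distance from the law of $N+1$ is $\max_kP(N=k)$. This tends to zero because $\operatorname{Var}N\to\infty$. For each integer $j\ge1$, it follows that
$$E\exp(2\pi ijr_N)=E\exp(2\pi ijr_{N+1})+o(1)=\exp(2\pi ijp)\,E\exp(2\pi ijr_N)+o(1).$$
Thus $E\exp(2\pi ijr_N)\to0$ unless $jp$ is an integer. Take expectations in the absolutely convergent Fourier series
$$e(r)=\frac16-\sum_{j\ge1}\frac{\cos(2\pi jr)}{\pi^2j^2}.$$
In the limit only multiples of $J$ can contribute, and their total is at most $1/(6J^2)$ in absolute value. Since $J\ge2$, we get $\liminf\bar e\ge1/6-1/24=1/8$. $\blacksquare$
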